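\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}}

\title{\bf Global Finite-Time Formation Tracking from Distances Alone\\ with Unknown Bounded Reference Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider single-integrator agents in $\R^d$, of which $d$ are leaders translating at an unknown velocity of norm at most $\gamma$. Each follower measures only its exact distances to $d$ neighbors and has no communication channel. For an infinitesimally rigid desired formation, we construct distributed control laws with memory that achieve the desired shape and velocity in finite time from all initial positions of the followers. On acyclic graphs, this is possible under a speed limit $U$ if and only if $U>\gamma$, and the settling time of the first follower is nearly optimal. On graphs with cycles, it is possible in any prescribed time, with an input bound that depends on this time and on the initial positions. For generic desired formations, rigidity is also necessary. Collisions are not excluded.
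\end{abstract}

\section{Introduction}
Birds in a flock keep their places although nobody tells them where the flock will turn next. Formation tracking asks the same of a team of robots: a few leaders choose the motion, and the other agents must form a given shape around them using their own sensors. Approaches to this problem are usually classified by the sensed and the controlled variables \cite{Oh}. The distance-based approach needs no common reference frame, but most distance-based laws still require relative position measurements.

Vu, Trinh and Ahn \cite{Vu} studied the case of $d$ leaders in $\R^d$, $d=2,3$, whose common velocity is unknown and bounded. In their graph, follower $i$ senses the relative positions of agents $i-d,\ldots,i-1$. Their main theorem \cite[Theorem~2]{Vu} shows that the first follower attains its desired distances and the leaders' velocity in finite time if its initial distance errors are below a threshold. The other followers are treated by induction. The result is local, and it does not distinguish a desired position from its mirror image.

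Other works remove some of these restrictions. The authors in \cite{Mehdifar} obtained almost global shape convergence with prescribed performance on acyclic triangulated graphs in the plane, using direction information. Funnel control on undirected graphs was studied in \cite{Schaa}. Global finite-time tracking on layered graphs was proved in \cite{Fang} for several sensor types, including distances, but each follower needs $d+1$ neighbors that transmit position and velocity estimates. For directed graphs with cycles, local stabilization without a moving reference was studied in \cite{Yu,Theran}, and an obstruction to global stabilization by a broad class of static laws was found in \cite{Belabbas}. When only distances are measured, the closest work is \cite{CaoMorse}, where switched adaptive control keeps one agent in a moving planar formation using three neighbors. Distance-only schemes also include stop-and-go motion \cite{CaoYu}, circular motion for velocity estimation \cite{Jiang}, Lie bracket approximation \cite{Suttner}, and sliding-mode following of one target \cite{Matveev}. To our knowledge, exact formation tracking from distances alone, without a communication channel, has not been obtained for a reference velocity that is only continuous and bounded.

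In this paper, we keep the agent model of \cite{Vu} and its $d$ neighbors per follower, allow any $d\ge2$, and let the followers measure distances only. For an infinitesimally rigid desired formation, we prove finite-time convergence to the desired shape, with no mirror ambiguity, from \emph{all} initial positions of the followers.
\begin{itemize}
\item On every acyclic graph, any speed limit $U$ above the leaders' speed bound $\gamma$ is sufficient, and $U\le\gamma$ is not. A first follower at distance $\rho$ from its desired position settles within $\rho/c+\epsilon$, for any chosen $c<U-\gamma$ and $\epsilon>0$. No law can guarantee less than $\rho/(U-\gamma)$, even with full information (Theorems~\ref{th:one} and~\ref{th:dag}).
\item On graphs with arbitrary cycles, the formation settles in any prescribed time. The inputs are bounded by a constant that depends on this time and on the initial positions (Theorem~\ref{th:cyc}).
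\end{itemize}
For generic desired formations, rigidity is also necessary (Theorem~\ref{th:iff}). Unlike the law in \cite{Vu}, our laws use clocks, memory and probing motions; Remark~\ref{rem:mem} explains why memory and probing are needed. We assume exact measurements and, as in \cite{Vu}, do not address collisions.

The main tool is a relay that cycles through finitely many directions as a scalar error varies. Periodic switching for an unknown control direction is an idea from \cite{Drakunov,Oliveira}. Here the switching levels accumulate at zero, and we show that this holds a vector error exactly at zero although only its norm is fed back. We also borrow the hierarchy of controls \cite{Utkin}, the use of leading principal minors for directed formations \cite{Yu}, waiting until the neighbors have arrived \cite{Fang}, and signaling by motion \cite{Dieudonne}.

Section 2 states the assumptions and the problem. Section 3 contains the control laws and their analysis. Two examples are worked out in Section 4, and Section 5 lists open questions.

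\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\sigma(\m B)$ for the least singular value of $\m B$, $\SO(d)$ for the rotation group, and $\mathrm{co}$ for the convex hull. Let $a_+=\max\{a,0\}$. Relations that involve time derivatives hold almost everywhere. A realization is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$.

\subsection{Problem Formulation}
Let $n>d\ge2$. The leaders $\mc L=\{1,\ldots,d\}$ and the $m=n-d$ followers $\mc F=\{d+1,\ldots,n\}$ move in $\R^d$ according to
\begin{equation}\label{eq:model}
\dot{\m p}_l=\m f(t),\quad l\in\mc L,\qquad \dot{\m p}_i=\m R_i\m u_i,\quad i\in\mc F .
\end{equation}
The function $\m f$ is unknown and continuous, and $\|\m f\|\le\gamma$ for a known $\gamma>0$. The input $\m u_i$ is expressed in the local frame of follower $i$, whose orientation $\m R_i\in\SO(d)$ is constant and unknown. A directed graph $\mc G$ assigns to agent $i$ a neighbor set $\mc N_i$, and agent $i$ measures $d_{ij}=\|\m p_i-\m p_j\|$ for $j\in\mc N_i$. Let $\bar{\mc G}$ be the underlying undirected graph together with all edges between leaders. The graph and a desired realization $\m p^*$ are available when the laws are designed.

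\begin{Assumption}\label{as:graph}
Leaders have no neighbors, and every follower has exactly $d$ neighbors.
\end{Assumption}

\begin{Assumption}\label{as:lead}
The points $\m p_1^*,\ldots,\m p_d^*$ are affinely independent, and $\|\m p_j(0)-\m p_l(0)\|=\|\m p_j^*-\m p_l^*\|$ for $j,l\in\mc L$.
\end{Assumption}

Since the leaders span a hyperplane, exactly one orientation-preserving isometry maps each $\m p_l^*$ to $\m p_l(0)$. For the analysis we may therefore choose the global frame so that $\m p_l(0)=\m p_l^*$. Put $\m x_i=\m p_i-\int_0^t\m f$. Then
\begin{equation}\label{eq:x}
\m x_l\equiv\m p_l^*,\quad l\in\mc L,\qquad \dot{\m x}_i=\m R_i\m u_i-\m f,\quad i\in\mc F .
\end{equation}
Let $\m e_i\in\R^d$ have the entries $\|\m x_i-\m x_j\|^2-\|\m p_i^*-\m p_j^*\|^2$, $j\in\mc N_i$. Stack the vectors $\m e_i$, $\m x_i$ and $\m p_i^*$, $i\in\mc F$, into $\m e$, $\m x$ and $\m x^*$. Let $\m J\in\R^{dm\times dm}$ be the Jacobian $\partial\m e/\partial\m x$ at $\m x^*$.

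\begin{Assumption}\label{as:rigid}
The matrix $\m J$ is nonsingular.
\end{Assumption}

Under Assumptions~\ref{as:graph} and~\ref{as:lead}, this says that $(\bar{\mc G},\m p^*)$ is infinitesimally rigid. Indeed, every infinitesimal flex agrees on the simplex of leaders with exactly one infinitesimal isometry. For generic $\m p^*$, infinitesimal rigidity is equivalent to generic rigidity of $\bar{\mc G}$ \cite{AR}. If $\mc G$ is acyclic, $\m J$ is block triangular after reordering the followers. Assumption~\ref{as:rigid} then says that each follower and its neighbors are affinely independent in $\m p^*$, which is the property used in \cite{Vu}.

The \emph{record} of a follower consists of its measured distances, its input and its internal states, as functions of time. A \emph{distance-only law} is a causal rule for each follower that involves only the time and that follower's record. The rule may be set-valued, as is usual for sliding modes. A \emph{solution} is a trajectory of \eqref{eq:model} along which every record obeys its rule. We require that a solution on a finite interval can be continued to $[0,\infty)$ for every admissible continuation of $\m f$.

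Agent $i$ is \emph{settled from time $T$} if $\m x_i(t)=\m p_i^*$ for all $t\ge T$. When all agents are settled, the formation is a translate of $\m p^*$ and every agent has velocity $\m f$.

\begin{Problem}
Design a distance-only law with the following property. For all initial positions of the followers there is $T<\infty$ such that, for every $\m f$, all orientations $\m R_i$ and every solution, the inputs are bounded and all followers are settled from time $T$.
\end{Problem}

\section{Main Results}
\subsection{Proposed control laws}
Given $\mu\in(0,1)$, compactness of the sphere provides unit vectors $\m v_0,\ldots,\m v_{N-1}$ such that
\begin{equation}\label{eq:net}
\max_k\ \m v_k^\top\m b\ge\mu\|\m b\|\qquad\text{for all }\m b\in\R^d .
\end{equation}
Extend the list by $\m v_{k+N}=\m v_k$. The relay $h\mapsto\m v_{\lfloor1/h\rfloor}$, convexified at its discontinuities and extended to $h\le 0$, is
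\begin{equation}\label{eq:relay}
\mc K(h)=\begin{cases}
\{\m v_k\}, & k<1/h<k+1,\quad k=0,1,\ldots,\\
\mathrm{co}\{\m v_{k-1},\m v_k\}, & 1/h=k,\quad k=1,2,\ldots,\\
\mathrm{co}\{\m v_0,\ldots,\m v_{N-1}\}, & h\le0 .
\end{cases}
\end{equation}
Each law below has finitely many phases. In each phase, an input is either constant or given by a relay whose argument is continuous in the time and the state. The closed loop is then a differential inclusion with a bounded, upper semicontinuous right-hand side and nonempty compact convex values. Its solutions exist and can be continued throughout the phase \cite[\S7]{Filippov}. Our results hold for all of these solutions.

\paragraph{One follower.}
Suppose that the neighbors of follower $i$ are settled at $\m a_1,\ldots,\m a_d$. Under the hypothesis of Theorem~\ref{th:one} below, these points span a hyperplane $\mc H$ that does not contain $\m p_i^*$. Let $\m\nu$ be its unit normal pointing toward $\m p_i^*$, and call $\psi(\m z)=\m\nu^\top(\m z-\m a_1)$ the \emph{height} of $\m z$. The \emph{folded position} $\tilde{\m x}_i$ equals $\m x_i$ if $\psi(\m x_i)\ge0$, and is the mirror image of $\m x_i$ in $\mc H$ otherwise.

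The folded position is a known continuous function of the measured distances $r_k=\|\m x_i-\m a_k\|$. Indeed, the projection $\m\pi\in\mc H$ of $\m x_i$ is determined by
\[
2(\m a_k-\m a_1)^\top(\m\pi-\m a_1)=r_1^2-r_k^2+\|\m a_k-\m a_1\|^2,\qquad k=2,\ldots,d,
\]
and $\tilde{\m x}_i=\m\pi+(r_1^2-\|\m\pi-\m a_1\|^2)_+^{1/2}\,\m\nu$.

Take $c,W,\delta>0$ and $\mu\in(0,1)$ with
\begin{equation}\label{eq:gain}
\mu W>\gamma+c,
\end{equation}
and put $L=W+\gamma$. The follower uses two maneuvers.
\begin{itemize}
\item \emph{Slide} to a point $\m z_1$ of positive height, starting when $\psi(\tilde{\m x}_i)>0$. A reference point $\m z(t)$ moves at speed $c$ along the segment from the current $\tilde{\m x}_i$ to $\m z_1$, and then stays there. The input is $\m u_i\in W\mc K(\|\tilde{\m x}_i-\m z\|)$.
\item \emph{Test.} If $\psi(\tilde{\m x}_i)=0$, the test fails at once. Otherwise, compute $\tau_0=\min\{\delta,\psi(\tilde{\m x}_i)\}/(2NL)$ and apply $W\m v_0,\ldots,W\m v_{N-1}$ for time $\tau_0$ each. Let $\tau_0\m s_k$ be the increment of $\tilde{\m x}_i$ under $W\m v_k$. The test succeeds if and only if some $\m Q\in\SO(d)$ satisfies
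\begin{equation}\label{eq:test}
\|\m s_k-W\m Q\m v_k\|\le\gamma,\qquad k=0,\ldots,N-1 .
\end{equation}
\end{itemize}
They are combined in \emph{Procedure A}:
\begin{itemize}
\item[A1.] Test. On success, go to A4.
\item[A2.] If $\psi(\tilde{\m x}_i)>\delta$, slide to the point of height $\delta$ on the segment from $\tilde{\m x}_i$ to the mirror image of $\m p_i^*$. This step ends when $\m z$ arrives.
\item[A3.] For $k=0,\ldots,N-1$: read $\lambda_k=\psi(\tilde{\m x}_i)+\delta$, apply $W\m v_k$ for time $\lambda_k/c$, and test. At the first success, go to A4.
\item[A4.] Slide to $\m p_i^*$, and keep the relay running after $\m z$ arrives.
\end{itemize}

\paragraph{Acyclic graphs.}
A follower must find out when its neighbors have settled. For this purpose, each follower makes one short motion that is faster than all its earlier motions. Let $\mu U>W$ and $\tau,\Delta>0$. Each follower $i$ runs \emph{Procedure B}:
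\begin{itemize}
\item[B1.] Apply $\m u_i=\m0$. Mark $j\in\mc N_i\cap\mc F$ at the first $t\in\{\tau,2\tau,\ldots\}$ with $d_{ij}(t)-d_{ij}(t-\tau)>W\tau$. When all these neighbors are marked (at time $0$ if there are none), wait for a further time $\Delta$.
\item[B2.] Run Procedure A until $\m z$ arrives at $\m p_i^*$ in A4.
\item[B3.] For $k=0,\ldots,N-1$, apply $U\m v_k$ for time $2\tau$ and then $-U\m v_k$ for time $2\tau$.
\item[B4.] Run Procedure A again, and remain in A4 forever.
\end{itemize}

\subsection{Convergence analysis}
The first lemma shows that the relay enforces a bound on $\|\m y\|$ without knowing the direction of $\m y$ or the input matrix.

\begin{Lemma}\label{lem:hold}
Let $\m y:[t_0,t_1]\to\R^d$ and $g:[t_0,t_1]\to[0,\infty)$ be Lipschitz. Suppose that
\[
\dot{\m y}=\m B\m u+\m w,\qquad \m u\in W\mc K(\|\m y\|-g),\qquad \|\m w\|+|\dot g|\le\omega<\mu W\sigma(\m B),
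\]
where $\m B\in\R^{d\times d}$, $W$ and $\omega$ are constant. If $\|\m y(t_0)\|\le g(t_0)$, then $\|\m y\|\le g$ on $[t_0,t_1]$.
\end{Lemma}

\begin{proof}
Put $h=\|\m y\|-g$ and $\Lambda=W\|\m B\|+\omega$, so that $\|\dot{\m y}\|\le\Lambda$. Choose $\eta\in(0,1)$ with $\omega+2\eta W\|\m B\|<\mu W\sigma(\m B)$. Suppose that $h$ takes a positive value. For all integers $s\ge s_0$, with $s_0$ large, there is a first time $b_s$ at which $h=1/s$, and $b_s$ decreases with $s$. We claim that
\begin{equation}\label{eq:cross}
b_s-b_{s+N}\ge\frac{\eta}{\Lambda(s+N)} .
\end{equation}

Assume the contrary, and write $a=b_{s+N}$. Since $\|\m y(a)\|\ge h(a)=1/(s+N)$, we have $\|\m y(t)-\m y(a)\|\le\eta\|\m y(a)\|$ on $[a,b_s]$. On this interval, $\hat{\m y}=\m y/\|\m y\|$ is therefore defined and $\|\hat{\m y}(t)-\hat{\m y}(a)\|\le2\eta$. By \eqref{eq:net} and periodicity, some $k\in\{s,\ldots,s+N-1\}$ satisfies
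\[
\hat{\m y}(a)^\top\m B\m v_k\le-\mu\|\m B^\top\hat{\m y}(a)\|\le-\mu\sigma(\m B).
\]
Let $a'$ be the last time before $b_k$ at which $h=1/(k+1)$. Then $[a',b_k]\subset[a,b_s]$. On $(a',b_k)$ we have $k<1/h<k+1$, so $\m u=W\m v_k$ and
\[
\dot h=\hat{\m y}^\top(W\m B\m v_k+\m w)-\dot g\le-\mu W\sigma(\m B)+2\eta W\|\m B\|+\omega<0 .
\]
This contradicts $h(b_k)>h(a')$ and proves \eqref{eq:cross}.

Now sum \eqref{eq:cross} over $s=s_0,s_0+N,s_0+2N,\ldots$. The left sides add up to at most $t_1-t_0$, while the sum of the right sides diverges. Hence $h$ takes no positive value.
\end{proof}

\begin{Lemma}\label{lem:man}
In the setting of Procedure A, let \eqref{eq:gain} hold.
\begin{itemize}
\item[(i)] During a slide, $\m x_i$ does not meet $\mc H$, and $\tilde{\m x}_i=\m z$.
\item[(ii)] A test does not change the sign of $\psi(\m x_i)$, and it succeeds if and only if $\psi(\m x_i)>0$.
\end{itemize}
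\end{Lemma}

\begin{proof}
While $\m x_i$ stays on one side of $\mc H$, equation \eqref{eq:x} gives
\begin{equation}\label{eq:fold}
\dot{\tilde{\m x}}_i=\m B\m u_i+\m w,\qquad\|\m w\|\le\gamma .
\end{equation}
Here $\m B=\m R_i$ on the positive side, and $\m B=(\m I-2\m\nu\m\nu^\top)\m R_i$ on the negative side.

(i) Apply Lemma~\ref{lem:hold} with $\m y=\tilde{\m x}_i-\m z$, $g=0$ and $\omega=\gamma+c$. It gives $\tilde{\m x}_i=\m z$ up to and including the first time at which $\m x_i\in\mc H$. Since $\psi(\m z)>0$, there is no such time.

(ii) The case $\psi(\m x_i)=0$ is immediate. Otherwise, $\m x_i$ travels at most $NL\tau_0$, which is at most half of its initial distance to $\mc H$. So it stays on its side, and integrating \eqref{eq:fold} gives $\|\m s_k-W\m B\m v_k\|\le\gamma$. On the positive side, $\m Q=\m R_i$ satisfies \eqref{eq:test}.

On the negative side, suppose that some $\m Q\in\SO(d)$ satisfies \eqref{eq:test}. Then $W\|(\m Q-\m B)\m v_k\|\le2\gamma$ for all $k$. The orthogonal matrix $\m Q^\top\m B$ has determinant $-1$, so there is a unit vector $\m b$ with $\m B\m b=-\m Q\m b$. For $k$ with $\m b^\top\m v_k\ge\mu$,
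\[
\|(\m Q-\m B)\m v_k\|\ge(\m Q\m b)^\top(\m Q-\m B)\m v_k=2\m b^\top\m v_k\ge2\mu .
\]
Thus $\mu W\le\gamma$, contrary to \eqref{eq:gain}.
\end{proof}

We can now prove a global, distance-only counterpart of \cite[Theorem~2]{Vu}.

\begin{Theorem}\label{th:one}
Let Assumptions~\ref{as:graph} and~\ref{as:lead} hold. Suppose that follower $i$ and its neighbors are affinely independent in $\m p^*$, and that the neighbors are settled from time $t_0$. Let \eqref{eq:gain} hold and let $\epsilon>0$. There is $\delta>0$, depending only on $\epsilon,c,L,N$, such that under Procedure A, started at $t_0$ from any position, $\|\m u_i\|\le W$ and follower $i$ is settled from time
\[
t_0+\frac{\|\m x_i(t_0)-\m p_i^*\|}{c}+\epsilon .
\]
By this time, $\m z$ has arrived at $\m p_i^*$ in A4.
\end{Theorem}

\begin{proof}
We first show that A4 is reached. By \eqref{eq:net}, some $k$ satisfies $\m\nu^\top\m R_i\m v_k\ge\mu$. If A3 gets to this $k$, then under $W\m v_k$ the height of $\m x_i$ grows at a rate of at least $\mu W-\gamma>c$. It therefore gains at least $\lambda_k$ and ends at a value of at least $\delta$. By Lemma~\ref{lem:man}(ii), the next test succeeds. The same lemma shows that A4 always starts on the positive side. By Lemma~\ref{lem:man}(i), $\m x_i=\m z$ throughout A4, so the follower is settled once $\m z$ arrives.

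Next we bound the time. A test lasts at most $\delta/(2L)\le\delta/c$. Trial $k$ of A3, including its test, thus lasts at most $2\lambda_k/c$. Since $\|\dot{\m x}_i\|\le L$, we get $\lambda_{k+1}\le(1+2L/c)\lambda_k$, and A2 ensures $\lambda_0\le2\delta$. So A1 and A3 together last at most $C\delta$, where
\[
C=\frac1c+\frac4c\sum_{k=0}^{N-1}\Big(1+\frac{2L}{c}\Big)^k .
\]
They increase $\|\m x_i-\m p_i^*\|$ by at most $LC\delta$.

A slide in A2 takes place on the negative side, where $\m x_i$ is the mirror image of $\m z$. Hence, in both A2 and A4, $\m x_i$ moves straight toward $\m p_i^*$ at speed $c$. The total duration of these two motions is at most $(\|\m x_i(t_0)-\m p_i^*\|+LC\delta)/c$. It suffices to take $(1+L/c)C\delta\le\epsilon$.
\end{proof}

\begin{Theorem}\label{th:dag}
Let Assumptions~\ref{as:graph}--\ref{as:rigid} hold, let $\mc G$ be acyclic, and put $\rho_i=\|\m x_i(0)-\m p_i^*\|$. The Problem can be solved under the constraints $\|\m u_i\|\le U$ if and only if $U>\gamma$. More precisely:
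\begin{itemize}
\item[(i)] Let $0<c<U-\gamma$ and $\epsilon>0$. The parameters of Procedure B can be chosen, depending only on $d,\gamma,U,c,\epsilon$, so that from all initial positions each follower $i$ is settled from time $T_i$, where $T_l=0$ for $l\in\mc L$ and
\begin{equation}\label{eq:T}
T_i=\Big(1+\frac\gamma c\Big)\max_{j\in\mc N_i}T_j+\frac{\rho_i}{c}+\epsilon .
\end{equation}
\item[(ii)] If $\rho_i>0$, there is a constant $\m f$ with $\|\m f\|=\gamma$ such that every input with $\|\m u_i\|\le U$ gives $\|\m x_i(t)-\m p_i^*\|\ge\rho_i-(U-\gamma)t$ for all $t\ge0$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Choose $W\in(\gamma+c,U)$, and then $\mu<1$ such that $\mu W>\gamma+c$ and $\mu U>W$. Choose $\tau,\epsilon'>0$ so small that $\Delta=4N\tau(1+\gamma/c)+\epsilon'$ satisfies $(2+\gamma/c)\Delta+\epsilon'\le\epsilon$. Take $\delta$ from Theorem~\ref{th:one} for $\epsilon'$. All inputs have norm at most $U$. We prove, by induction along the acyclic graph, that follower $i$ starts B3 at a time $s_i\le T_i-\Delta$ and is settled from time $s_i+\Delta$.

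Let $j\in\mc N_i\cap\mc F$. Follower $i$ is at rest at least until it marks $j$. Since $j$ has speed at most $W$ before $s_j$, it is not marked at or before $s_j$. Each outward leg of $j$ in B3 starts from the same point $\m p_j(s_j)$. Put $\m b=\m p_j(s_j)-\m p_i(0)$, and choose $k$ with $\m b^\top\m R_j\m v_k\ge\mu\|\m b\|$. The function $s\mapsto\|\m b+sU\m R_j\m v_k\|$ is convex, and its right derivative at $0$ is at least $\mu U$, also when $\m b=\m0$. The $k$-th outward leg contains a whole sampling interval. If $j$ is still unmarked, $d_{ij}$ grows over that interval by at least $\mu U\tau>W\tau$. Hence $j$ is marked in $(s_j,s_j+4N\tau]\subset(s_j,T_j]$.

Let $t_i$ be the time at which $i$ starts B2, and put $T'=\max_{j\in\mc N_i}T_j$. We have shown that $t_i\le T'+\Delta$, and that $t_i\ge s_j+\Delta$ for all $j\in\mc N_i\cap\mc F$. So all neighbors of $i$ are settled from time $t_i$. Moreover, $\|\m x_i(t_i)-\m p_i^*\|\le\rho_i+\gamma t_i$. Theorem~\ref{th:one} gives $\m x_i(s_i)=\m p_i^*$ and
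\[
s_i+\Delta\le\Big(1+\frac\gamma c\Big)(T'+\Delta)+\frac{\rho_i}{c}+\epsilon'+\Delta\le T_i .
\]
Step B3 lasts $4N\tau$ and returns $\m p_i$ to its starting point, so it ends with $\|\m x_i-\m p_i^*\|\le4N\tau\gamma$. By Theorem~\ref{th:one} again, follower $i$ is settled from time $s_i+\Delta$.

(ii) Put $\m b=(\m x_i(0)-\m p_i^*)/\rho_i$ and $\m f=-\gamma\m b$. Then $\frac{d}{dt}\,\m b^\top(\m x_i-\m p_i^*)\ge\gamma-U$, which gives the bound. In particular, the follower never settles if $U\le\gamma$.
\end{proof}

\begin{Remark}
For a follower whose neighbors are the leaders, \eqref{eq:T} reads $T_i=\rho_i/c+\epsilon$. As $c\to U-\gamma$ and $\epsilon\to0$, this tends to the lower bound $\rho_i/(U-\gamma)$ from (ii), which holds even if the follower knows $\m f$ and all positions. We do not claim that \eqref{eq:T} is optimal for the later followers.
\end{Remark}

\begin{Remark}\label{rem:mem}
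Probing and memory are needed already for one follower and $\m f=\m0$. If a law lets the follower rest at $\m p_i^*$ from time $0$, it also lets it rest at the mirror image of $\m p_i^*$, because the records agree. Next, suppose that a memoryless law $\m u_i\in F(t,\m e_i)$ solves the Problem, with $F$ bounded, upper semicontinuous, and with nonempty compact convex values. Then $\m0\in F(t,\m0)$ for almost all $t$ after some $T$. Solve the inclusion backward from the mirror image at time $T$, and stay there afterward. This solution never settles, a contradiction.
\end{Remark}

\subsection{Graphs with cycles}
On a cycle, no follower can wait until its neighbors have settled. We use Lemma~\ref{lem:hold} in a hierarchy instead.

\begin{Lemma}\label{lem:hier}
Let $\m y=(\m y_1,\ldots,\m y_r)$ be a $C^1$ function of $\m z=(\m z_1,\ldots,\m z_r)$, with all blocks in $\R^d$ and $\m y(\m0)=\m0$. Suppose that all leading principal minors of $\partial\m y/\partial\m z$ at $\m0$ are nonzero. Consider $\dot{\m z}_k=\bar{\m u}_k+\m w_k$, where the $\m w_k$ are measurable and $\|\m w_k\|\le\omega_0$. There are gains $W_1,\ldots,W_r$ and, for every $\Theta>0$, numbers $\rho>0$ and $0=\theta_0<\theta_1<\cdots<\theta_r\le\Theta$ with the following property. Under the law
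\begin{equation}\label{eq:hier}
\bar{\m u}_k=\m0\ \text{ for }t<\theta_{k-1},\qquad
\bar{\m u}_k\in W_k\mc K\big(\|\m y_k\|-(\theta_k-t)_+\big)\ \text{ for }t\ge\theta_{k-1},
\end{equation}
every solution with $\|\m z(0)\|\le\rho$ satisfies $\m z(t)=\m0$ for all $t\ge\theta_r$.
\end{Lemma}

\begin{proof}
Let $\m A(\m z)=\partial\m y/\partial\m z$, and let the subscript ${<}k$ select the blocks $1,\ldots,k-1$. For $j\ge k$ and $\m z$ near $\m0$, define
\[
\m S_{kj}=\m A_{kj}-\m A_{k,<k}\,\m A_{<k,<k}^{-1}\,\m A_{<k,j},
\]
with $\m S_{1j}=\m A_{1j}$. On an interval where $\m y_1,\ldots,\m y_{k-1}$ vanish, eliminating $\dot{\m z}_1,\ldots,\dot{\m z}_{k-1}$ gives
\begin{equation}\label{eq:schur}
\dot{\m y}_k=\sum_{j\ge k}\m S_{kj}(\m z)\,\dot{\m z}_j .
\end{equation}
Each $\det\m S_{kk}(\m0)$ is a quotient of leading minors, so $\beta=\min_k\sigma(\m S_{kk}(\m0))>0$. By continuity and the inverse function theorem, there are $C>0$ and a closed ball $\mc B$ centered at $\m0$ on which the $\m S_{kj}$ are defined, $\m y$ vanishes only at $\m0$, and
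\[
\|\m y(\m z)\|\le C\|\m z\|,\qquad\|\m S_{kj}(\m z)\|\le C,\qquad\|\m S_{kk}(\m z)-\m S_{kk}(\m0)\|\le\mu\beta/2 .
\]
Choose $W_r,W_{r-1},\ldots,W_1$, in this order, so that
\begin{equation}\label{eq:W}
\frac{\mu\beta W_k}{2}>1+C\Big(r\omega_0+\sum_{j>k}W_j\Big).
\end{equation}
Then $\|\dot{\m z}\|\le\Lambda:=r\omega_0+\sum_kW_k$. Define $\theta_k=\theta_{k-1}+C(\rho+\Lambda\theta_{k-1})$. These numbers are proportional to $\rho$. Take $\rho$ so small that $\theta_r\le\Theta$ and $\rho+\Lambda\theta_r$ is less than the radius of $\mc B$. Then $\m z$ stays in the interior of $\mc B$ on $[0,\theta_r]$.

Let $t_1\ge\theta_r$ be any time such that $\m z\in\mc B$ on $[0,t_1]$. We show by induction that $\m y_k=\m0$ on $[\theta_k,t_1]$. If this holds for the smaller indices, then \eqref{eq:schur} holds on $[\theta_{k-1},t_1]$. There, $\dot{\m y}_k=\m S_{kk}(\m0)\bar{\m u}_k+\m w$ with
\[
\|\m w\|\le\frac{\mu\beta W_k}{2}+C\Big(r\omega_0+\sum_{j>k}W_j\Big).
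\]
At time $\theta_{k-1}$ we have $\|\m y_k\|\le C(\rho+\Lambda\theta_{k-1})=\theta_k-\theta_{k-1}$. By \eqref{eq:W}, Lemma~\ref{lem:hold} applies with $g=(\theta_k-t)_+$, which completes the induction. Hence $\m y=\m0$, and so $\m z=\m0$, on $[\theta_r,t_1]$. It follows that $\m z$ never reaches the boundary of $\mc B$, and $t_1$ is arbitrary.
\end{proof}

Two obstacles remain: Lemma~\ref{lem:hier} is local, and $\m J$ may have vanishing leading minors. The next proof removes the first by a calibration stage and the second by one internal vector per follower.

\begin{Theorem}\label{th:cyc}
Let Assumptions~\ref{as:graph}--\ref{as:rigid} hold, with cycles allowed in $\mc G$. For every $T>0$ there is a distance-only law under which all followers are settled from time $T$, whatever their initial positions. The inputs have a bound that depends on $T$ and on the initial positions, but not on $\m f$, the orientations or the solution. After time $T$, they have a bound that depends only on $\mc G$, $\m p^*$ and $\gamma$.
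\end{Theorem}

\begin{proof}
Fix $\mu=1/2$ and directions satisfying \eqref{eq:net}.

\emph{Step 1: every follower has a directed path to every leader.} Suppose that leader $l$ cannot be reached from follower $i$. Let $\mc S$ consist of $i$ and the followers reachable from it. Their errors involve only agents in $\mc S\cup(\mc L\setminus\{l\})$. So $\m J$ is block triangular, and its diagonal block $\m J_{\mc S}$ is nonsingular. The leaders other than $l$ span a flat $\mc A$ of dimension $d-2$. An infinitesimal rotation about $\mc A$ vanishes exactly on $\mc A$, and its values at the points $\m p_j^*$, $j\in\mc S$, form a vector in $\ker\m J_{\mc S}$. Hence all these points lie in $\mc A$. But then a displacement of $\m x_i$ orthogonal to $\mc A$ lies in $\ker\m J_{\mc S}$, a contradiction.

\emph{Step 2: an extended system.} For $\kappa\in\R$, let
\[
\m A_\kappa=\begin{bmatrix}\m I+\kappa\m J&-\m I\\ \m J&\m0\end{bmatrix}.
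\]
Its leading principal minors are polynomials in $\kappa$. Those of order at most $dm$ equal $1$ at $\kappa=0$. For large $\kappa$, the minor of order $dm+k$ is the product of $\det(\m I+\kappa\m J)\ne0$ and the leading minor of order $k$ of the Schur complement
\[
\m J(\m I+\kappa\m J)^{-1}=(\m J^{-1}+\kappa\m I)^{-1}.
\]
The second factor is nonzero for large $\kappa$, since $\kappa(\m J^{-1}+\kappa\m I)^{-1}\to\m I$. So none of these polynomials is identically zero, and we fix a $\kappa$ that is a root of none of them.

Give follower $i=d+k$, $1\le k\le m$, an internal state $\m\chi_i\in\R^d$, and set
\[
\m z_k=\m x_i-\m p_i^*,\qquad \m z_{m+k}=\m z_k-\m\chi_i,\qquad
\m y_k=\m\chi_i+\kappa\m e_i,\qquad \m y_{m+k}=\m e_i .
\]
Follower $i$ knows $\m y_k$ and $\m y_{m+k}$. As a function of $\m z$, the vector $\m y$ vanishes at $\m0$ and has the Jacobian $\m A_\kappa$ there. Take $W_k$, $\rho$ and $\theta_k$ from Lemma~\ref{lem:hier} with $r=2m$, $\omega_0=\gamma+1$ and $\Theta=T/2$. One more parameter $\tau\in(0,T/4]$ is fixed in Step 4.

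\emph{Step 3: calibration on $[0,\tau]$.} Divide this interval into $d$ rounds, each with $m$ slots of length $\theta=\tau/(dm)$. In round $l$, assign the slots to the followers in order of nondecreasing graph distance to leader $l$, which is finite by Step 1. Each follower $i$ uses a neighbor $j$ that is one step closer to $l$. It rests until its slot starts, at time $t_0$ say. From then until the end of the round, it applies
\[
\m u_i\in W\mc K(d_{ij}-g),\qquad g(t)=d_{ij}(t_0)\Big(1-\frac{t-t_0}{\theta}\Big)_+,\qquad W=\frac1\mu\Big(\gamma+1+\frac{d_{ij}(t_0)}{\theta}\Big).
\]
By induction over the slots, $\m x_j=\m p_l^*$ during this time. Lemma~\ref{lem:hold}, applied to $\m x_i-\m p_l^*$ with $\m B=\m R_i$, then gives $\m x_i=\m p_l^*$ from $t_0+\theta$ to the end $t_l=l\tau/d$ of the round.

For $l<d$, follower $i$ computes $\m\xi_{il}=\int_{t_l}^{\tau}\m u_i\,dt$. With $\m b_l=\m p_d^*-\m p_l^*$, equation \eqref{eq:x} gives $\|\m R_i\m\xi_{il}-\m b_l\|\le\gamma\tau$. The follower selects any $\hat{\m R}_i\in\SO(d)$ that satisfies the same $d-1$ inequalities; one exists because $\m R_i$ does. The rotation $\m E_i=\m R_i\hat{\m R}_i^\top$ satisfies
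\[
\|\m E_i\m b_l-\m b_l\|=\|\hat{\m R}_i^\top\m b_l-\m R_i^\top\m b_l\|\le2\gamma\tau,\qquad l=1,\ldots,d-1 .
\]
The only rotation that fixes $d-1$ linearly independent vectors is $\m I$. By compactness of $\SO(d)$, $\|\m E_i-\m I\|\le\alpha(\tau)$ for a function $\alpha$ that depends only on $\gamma$ and $\m p^*$ and tends to $0$ with $\tau$.

\emph{Step 4: approach on $[\tau,2\tau]$.} Follower $i$ applies $\m u_i=\hat{\m R}_i^\top(\m p_i^*-\m p_d^*)/\tau$. Since $\m x_i(\tau)=\m p_d^*$,
\[
\|\m x_i(2\tau)-\m p_i^*\|\le\alpha(\tau)\|\m p_i^*-\m p_d^*\|+\gamma\tau .
\]
Fix $\tau$ so small that the right side is at most $\rho/\sqrt{2m}$ for all $i$, and $\alpha(\tau)\max_kW_k\le1$. This choice does not depend on the initial positions.

\emph{Step 5: tracking on $[2\tau,\infty)$.} Follower $i=d+k$ sets $\m\chi_i(2\tau)=\m0$ and applies
\[
\m u_i=\hat{\m R}_i^\top\bar{\m u}_k,\qquad\dot{\m\chi}_i=\bar{\m u}_k-\bar{\m u}_{m+k},
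\]
where $\bar{\m u}_k$ and $\bar{\m u}_{m+k}$ obey \eqref{eq:hier} with $t-2\tau$ in place of $t$. Then
\[
\dot{\m z}_k=\bar{\m u}_k+\m w_k,\qquad\dot{\m z}_{m+k}=\bar{\m u}_{m+k}+\m w_k,\qquad\m w_k=(\m E_i-\m I)\bar{\m u}_k-\m f .
\]
By Step 4, $\|\m w_k\|\le\gamma+1$ and $\|\m z(2\tau)\|\le\rho$. Lemma~\ref{lem:hier} shows that all followers are settled from time $2\tau+\theta_r\le T$.

Finally, each distance $d_{ij}(t_0)$ in Step 3 is at most $\|\m x_i(0)-\m p_1^*\|+\gamma\tau$ in the first round, and at most $\|\m p_l^*-\m p_{l-1}^*\|+\gamma\tau$ in round $l>1$. The input in Step 4 has norm $\|\m p_i^*-\m p_d^*\|/\tau$, and the input in Step 5 has norm at most $W_k$. This proves the input bounds.
\end{proof}

\begin{Theorem}\label{th:iff}
Let Assumptions~\ref{as:graph} and~\ref{as:lead} hold, and let $\m p^*$ be generic. The Problem has a solution if and only if $\bar{\mc G}$ is generically rigid in $\R^d$.
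\end{Theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:cyc}. Suppose that $\bar{\mc G}$ is not generically rigid, so that $\m J$ is singular. By genericity, the rank of $\partial\m e/\partial\m x$ is maximal at $\m x^*$, and hence constant nearby. The constant rank theorem gives a smooth nonconstant curve through $\m x^*$ on which $\m e=\m0$.

Assume that some law solves the Problem. Fix the initial positions, the corresponding time $T$, the orientations, and a solution on $[0,T]$ for $\m f=\m0$. Parametrize a piece of the curve as a nonconstant $C^1$ function $\m q(t)=(\m q_i(t))_{i\in\mc F}$, $t\ge T$, with $\m q(T)=\m x^*$, $\dot{\m q}(T)=\m0$ and $\|\dot{\m q}_i\|\le\gamma$.

For a given follower $i$, continue the solution with $\m f=\dot{\m q}_i$ for $t\ge T$. All agents stay settled. So follower $i$ measures the desired distances and applies $\m u_i=\m R_i^\top\dot{\m q}_i$ after $T$, and this record obeys its rule. We obtain such a record for every $i$.

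Now let $\m f\equiv\m0$ and $\m x(t)=\m q(t)$ for $t\ge T$. Since $\m e(\m q)=\m0$, every follower has exactly the distances and the input of the record just obtained for it. With the same internal states, this trajectory is a solution. It is not settled from time $T$, a contradiction.
\end{proof}

\section{Examples}
\subsection{Example 1}
Consider the planar nine-agent formation of \cite[Simulation~1]{Vu}, in which $\gamma=2$ and each follower forms an equilateral triangle with its two neighbors. The signum term used there has norm up to $2\sqrt2\approx2.83$. Impose the lower speed limit $U=2.5$. Sixteen equally spaced directions satisfy \eqref{eq:net} with $\mu=\cos(\pi/16)>0.9807$. For $W=2.45$ and $c=0.4$, we have $\mu W>2.4=\gamma+c$ and $\mu U>W$. By Theorem~\ref{th:dag}, the formation settles from all initial positions of the followers, including collinear and mirrored ones. The first follower needs at most $2.5\rho_3+\epsilon$, and the lower bound is $2\rho_3$.

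\subsection{Example 2}
Let $d=2$, $n=5$, $\mc N_3=\{1,4\}$, $\mc N_4=\{2,5\}$ and $\mc N_5=\{1,3\}$. The followers form a directed cycle, and none of them senses both leaders. Suppose that none of the triples $\{1,3,5\}$, $\{3,4,5\}$, $\{1,2,4\}$ is collinear in $\m p^*$. The first two triples are triangles of $\bar{\mc G}$ with a common edge, so every vector in $\ker\m J$ is an infinitesimal rotation of the followers about agent 1. The edge $(4,2)$ forces this rotation to vanish, because the third triple is not collinear. Thus Assumption~\ref{as:rigid} holds and Theorem~\ref{th:cyc} applies.

\section{Conclusions}
For infinitesimally rigid formations with $d$ neighbors per follower, exact distance measurements suffice for global finite-time tracking of $d$ translating leaders with unknown bounded velocity. On acyclic graphs, any speed advantage over the leaders is enough. We leave open whether this remains true on graphs with cycles, and how the optimal settling time depends on the depth of the graph. The laws establish what is achievable in the ideal model: the calibration stage brings agents to a common point, and we do not analyze noise or recovery from later perturbations. Collision-free and noise-tolerant versions remain to be found.

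\end{document}
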